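\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Counting Proof of the Curse of Dimensionality\\ for Pivot-based Indexes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Volnyansky and Pestov that, on $n$ random points of a space of high intrinsic dimension $d$, an index with $o(n/d)$ pivots is asymptotically no faster than a linear scan.

Earlier proofs handle all the pivots together by means of a uniform law of large numbers. We show instead that no single pivot discards more than $O(d)$ datapoints on a typical query. This takes only union bounds and the Sauer--Shelah lemma, whose short proof is included. The argument covers the whole stated range of $o(n/d)$ pivots, which the earlier proofs miss by a factor of $\log n$.
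\end{abstract}

%----------------------------------------------------------------
\section{Introduction}
A common way to speed up similarity search is to store the distances from each datapoint to a few reference points, called pivots, and to rule out candidates by the triangle inequality \cite{chavez}. The method loses its effect as the dimension grows. Volnyansky and Pestov \cite{vp} made this a theorem about $n$ random points in a space of intrinsic dimension $d$: however $k=o(n/d)$ pivots are selected, at least half of the queries need nearly $n$ distance computations.

The difficulty is that the pivots may be placed anywhere in the space after the data have been seen. In \cite{vp} it is met by bounding the VC dimension of intersections of $k$ spherical shells and applying the Vapnik--Chervonenkis uniform convergence theorem. A separate theorem controls the distance to the nearest neighbour. The shortest proof we know of, due to Pestov \cite[Theorem 4.1]{pestov:12}, rests on the same three ingredients and assumes $k=o(n/(d\log n))$.

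Our proof quotes none of the three. Each point $p$ of the space has a tiny set of \emph{outliers}, the points whose distance from $p$ is atypical (Sect.~\ref{s:conc}). On a typical query a pivot can discard only its outliers (Sect.~\ref{s:radius}). By hiding the dataset among $n^2$ random points (Sect.~\ref{s:count}), we find that no $p$ has more than $O(d)$ outliers in the dataset. So $k$ pivots discard $O(kd)=o(n)$ datapoints, which is the theorem (Sect.~\ref{s:main}).

%----------------------------------------------------------------
\section{Spaces and datasets}
The model is that of \cite{vp}. For each $d$ we have a metric space $(\Omega,\rho)$ with a Borel probability measure $\mu$; the subscript $d$ is usually omitted. For the sake of measurability we take $\Omega$ separable, and return to other spaces in Remark~\ref{r:meas}.

The \emph{dataset} $X=(X_1,\ldots,X_n)$ consists of independent points with law $\mu$, counted with multiplicity. Its size lies in the range customary for this problem \cite{indyk}:
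\begin{equation}\label{eq:growth}
d=\omega(\log n),\qquad d=n^{o(1)}.
\end{equation}

As in \cite[Sect.~VI]{vp}, the spaces are normalized so that the median distance between two random points is of constant order. We need only the lower bound, which we write as
\begin{equation}\label{eq:norm}
(\mu\otimes\mu)\{(y,z):\rho(y,z)\geqslant 8t\}\geqslant 1/2
\end{equation}
for a constant $t>0$ independent of $d$.

%----------------------------------------------------------------
\section{Searching with pivots}
A \emph{query} $(q,r)$ asks for the datapoints within distance $r$ of a centre $q\in\Omega$. The radius is always at least the distance to the nearest neighbour,
\[r\geqslant\rho(q,X):=\min_i\rho(q,X_i),\]
and proportions of queries refer to the $\mu$-measure of their centres.

An index is given by pivots $p_1,\ldots,p_k\in\Omega$. The pivot $p$ \emph{discards} the datapoint $x$ if
\[|\rho(p,x)-\rho(p,q)|>r.\]
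The search computes the distance from $q$ to each pivot and to each datapoint that no pivot discards. Thus
\[\mathrm{cost}(q,r)=k+n-\#\{\text{discarded datapoints}\}.\]

%----------------------------------------------------------------
\section{Concentration of measure}\label{s:conc}
Let $A_s$ denote the open $s$-neighbourhood of a set $A$. The \emph{concentration function} of $\Omega$ is
\[\alpha(s)=\sup\{1-\mu(A_s):\mu(A)\geqslant 1/2\},\qquad s>0.\]
The spaces form a \emph{normal L\'evy family} \cite{milman} if $\alpha(s)\leqslant Ce^{-cs^2d}$ for all $s$ and $d$, with fixed $C,c>0$.

\begin{definition}
For $p\in\Omega$, let $M_p$ be the least median of the function $\rho(p,\cdot)$. The \emph{outliers} of $p$ are the points of the open set
\[E_p=\{y\in\Omega:|\rho(p,y)-M_p|>t\}.\]
\end{definition}

The sets $\{\rho(p,\cdot)\leqslant M_p\}$ and $\{\rho(p,\cdot)\geqslant M_p\}$ have measure at least $1/2$, and a point within distance $t$ of both is not an outlier. Hence, for every $p$,
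\begin{equation}\label{eq:small}
\mu(E_p)\leqslant\delta:=2\alpha(t).
\end{equation}

%----------------------------------------------------------------
\section{Radius of a typical query}\label{s:radius}
\begin{lemma}\label{l:geom}
Let $\delta\leqslant 1/4$, and let $q$ be an outlier of no datapoint and of no pivot. Then on any query $(q,r)$, each pivot discards only its own outliers.
\end{lemma}

\begin{proof}
Take any $p\in\Omega$. Two random points both avoid $E_p$ with probability at least $9/16>1/2$. So by \eqref{eq:norm} there are $y,z\notin E_p$ with
\[8t\leqslant\rho(y,z)\leqslant\rho(p,y)+\rho(p,z)\leqslant 2(M_p+t),\]
whence $M_p\geqslant 3t$. Therefore every point outside $E_p$ is at distance at least $2t$ from $p$. Letting $p$ run over the datapoints, we get $r\geqslant\rho(q,X)\geqslant 2t$.

Now let $p$ be a pivot and $x\notin E_p$. Both $\rho(p,x)$ and $\rho(p,q)$ are within $t$ of $M_p$, so they differ by at most $2t\leqslant r$.
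\end{proof}

%----------------------------------------------------------------
\section{Counting traces}\label{s:count}
The \emph{trace} of a set $A$ on a list of points $y_1,\ldots,y_N$ is the set of indices $\{i:y_i\in A\}$. A family of sets \emph{shatters} a finite set $J$ if each subset of $J$ is the intersection of $J$ with a member of the family. The largest size of a shattered set is the \emph{VC dimension} of the family. We recall the basic fact about it, with the usual proof.

\begin{lemma}[Sauer--Shelah \cite{sauer,shelah,vc}]\label{l:sauer}
A family of VC dimension at most $v$ has at most $(N+1)^v$ traces on any list of $N$ points.
\end{lemma}

\begin{proof}
The traces form a family $\mathcal H$ of subsets of $\{1,\ldots,N\}$, again of VC dimension at most $v$. If $N=0$ or $v=0$, then $|\mathcal H|\leqslant 1$. Otherwise, let $\mathcal H_1$ (respectively $\mathcal H_2$) consist of those $H\subseteq\{1,\ldots,N-1\}$ for which at least one (respectively both) of $H$ and $H\cup\{N\}$ lie in $\mathcal H$. If $\mathcal H_1$ shatters $J$, so does $\mathcal H$. If $\mathcal H_2$ shatters $J$, then $\mathcal H$ shatters $J\cup\{N\}$. By induction on $N$,
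\[|\mathcal H|=|\mathcal H_1|+|\mathcal H_2|\leqslant N^v+N^{v-1}\leqslant(N+1)^v.\qedhere\]
\end{proof}

The next lemma takes the place of uniform convergence.

\begin{lemma}\label{l:array}
Let $\mathcal A$ be a family of open sets, each of measure at most $1/(2n^2)$, with at most $T$ traces on any list of $n^2$ points. Then the probability $\beta$ that some member of $\mathcal A$ contains $m$ or more datapoints is at most $2Tn^{-m}$.
\end{lemma}

\begin{proof}
Whenever such a member exists, fix one and call it $A(X)$.\footnote{The choice can be made measurably. For each $A$, the datasets with at least $m$ points in $A$ form an open subset of $\Omega^n$. By separability, countably many of these subsets have the same union as all of them. Enumerate them and take the first that contains $X$.} Generate $X$ by filling an $n\times n$ array with independent points of law $\mu$ and picking one cell in each row, uniformly and independently. Let $G$ be the event that $A(X)$ exists and contains none of the unpicked entries.

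Given $X$ and the picked cells, the unpicked entries have law $\mu$, and there are fewer than $n^2$ of them. So all of them avoid $A(X)$ with probability at least $1/2$, and $P(G)\geqslant\beta/2$.

Given the array, $G$ requires that one of at most $T$ fixed traces, each having $m$ or more cells, consist of picked cells only. Any $m$ given cells are all picked with probability $n^{-m}$ or $0$. So $P(G)\leqslant Tn^{-m}$.
\end{proof}

%----------------------------------------------------------------
\section{Main result}\label{s:main}
\begin{theorem}[cf.\ {\cite[Theorem VIII.1]{vp}}]\label{t:main}
Let $(\Omega_d,\rho_d,\mu_d)$ be a normal L\'evy family, normalized as in \eqref{eq:norm}, whose closed balls have VC dimension $O(d)$. Let $n=n_d$ satisfy \eqref{eq:growth}, let $k=o(n/d)$, and fix $\varepsilon>0$.

For all large $d$, with probability greater than $1-2^{-d}$, the dataset $X$ has the following property. For every choice of $k$ pivots in $\Omega_d$, all centres $q$ outside a set of measure at most $1/n$ satisfy
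\[\mathrm{cost}(q,r)\geqslant(1-\varepsilon)n\quad\text{for all }r\geqslant\rho(q,X).\]

In particular, the probability that half or more of the queries cost less than $(1-\varepsilon)n$ is below $\eta_d=2^{-d}$. This is eventually smaller than any fixed $\eta>0$, and
\[\lim_{D\to\infty}\prod_{d\geqslant D}(1-\eta_d)=1.\]
\end{theorem}

\begin{proof}
Let $v=O(d)$ be the larger of $d$ and the VC dimension of the closed balls. Since $\delta\leqslant 2Ce^{-ct^2d}$, the assumptions on $n$ and $k$ give, for all large $d$,
\[n\geqslant 3,\qquad\delta\leqslant\frac1{2n^2},\qquad 7vk\leqslant\min(\varepsilon,1)\,n.\]

A trace of $E_p$ is determined by the traces of one closed and one open ball, and on finitely many points an open ball agrees with a slightly smaller closed one. By Lemma~\ref{l:sauer}, the family $\{E_p:p\in\Omega\}$ thus has at most $(n^2+1)^{2v}\leqslant n^{6v}$ traces on $n^2$ points. Apply Lemma~\ref{l:array} with $m=7v$. Except with probability at most $2n^{-v}\leqslant 2\cdot 3^{-d}<2^{-d}$,
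\begin{equation}\label{eq:few}
\text{every $E_p$ contains fewer than $7v$ datapoints.}
\end{equation}

Suppose \eqref{eq:few} holds, and take any $k$ pivots. By \eqref{eq:small}, Lemma~\ref{l:geom} applies to all centres outside a set of measure at most $(n+k)\delta\leqslant 1/n<1/2$. At these centres each pivot discards fewer than $7v$ datapoints, so
\[\mathrm{cost}(q,r)\geqslant n-7vk\geqslant(1-\varepsilon)n.\]
Finally, $\prod_{d\geqslant D}(1-2^{-d})\geqslant 1-\sum_{d\geqslant D}2^{-d}\to 1$.
\end{proof}

\begin{remark}[Normalization]
In \cite{vp} the normalization is a standing convention, not repeated in the statement of the theorem. It cannot be dropped. The intervals $[0,d^{-1/2}]$ with the uniform measure have $\alpha(s)\leqslant e^{1-s^2d}$ and balls of VC dimension $2$, yet the single pivot $0$ discards every datapoint that does not answer the query.

One may equally normalize the mean distance to be at least $8t$. Then, for every $p$,
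\[4t\leqslant\mathrm E\,\rho(p,\cdot)\leqslant M_p+\int_0^\infty\!\alpha(s)\,ds=M_p+O(d^{-1/2}).\]
This gives $M_p\geqslant 3t$ for large $d$, which was our only use of \eqref{eq:norm}.
\end{remark}

\begin{remark}[Measurability]\label{r:meas}
Separability lets us treat all choices of pivots in one event. Without it, the theorem is to be read for pivots $p_j(X)$ chosen by any measurable rule, meaning that $\rho(p_j(X),y)$ is jointly measurable in $X$ and $y$. The proof is the same, with $A(X)$ the first of the sets $E_{p_j(X)}$ to contain $7v$ or more datapoints.
\end{remark}

\begin{remark}[Confidence]
The value $\eta_d=2^{-d}$ was chosen for simplicity. Unions of $k$ sets $E_p$ have at most $n^{6vk}$ traces on $n^2$ points, and measure at most $k\delta\leqslant 1/(2n^2)$ for large $d$. Applying Lemma~\ref{l:array} to them with $m=\lceil\varepsilon n\rceil$ bounds the probability of failure by $2n^{6vk-\varepsilon n}=n^{-(\varepsilon-o(1))n}$.
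\end{remark}

%----------------------------------------------------------------
\subsection{Conclusion}
The theorem has been reduced to \eqref{eq:few}, a statement about a single pivot. The same statement shows that for any $k\leqslant n$ a typical query costs at least $\max(k,\,n-7vk)\geqslant n/(7v+1)$. Larger $k$ cost more than a scan, so every pivot table has cost $\Omega(n/d)$. The corresponding bound in \cite{pestov:12} is $\Omega(n/(d\log n))$.

That logarithm comes from the estimate $O(kd\log k)$ for the VC dimension of $k$-fold intersections \cite{blumer}, which is sharp already for half-spaces \cite{csikos}. The argument of \cite{vp} needs this quantity to be $o(n)$, and $k=o(n/d)$ does not ensure that. The corrected version in \cite{pestov:12} accordingly allows fewer pivots. Theorem~\ref{t:main} shows that the original range was right. In Lemma~\ref{l:array} a pivot has $n^{O(d)}$ possible traces and each datapoint it captures costs a factor $1/n$, so the logarithms cancel.

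Several of the ideas above are borrowed. The use of concentration in indexing goes back to \cite{pestov:00}, and the shells around median distances are those of \cite{vp,pestov:12}. For pivots taken from the dataset itself, Pestov observed that VC theory is unnecessary \cite[Corollary 4.2]{pestov:12}. The proof of Lemma~\ref{l:array} adapts the ghost sample method of Vapnik and Chervonenkis \cite{vc}, in the form used for $\varepsilon$-nets by Haussler and Welzl \cite{hw}, and enlarging the sample to $n^2$ points is a device of Devroye \cite{devroye}. Tail bounds of the same kind for general classes of functions with very small mean were obtained by Major \cite{major}.

What this note adds is the observation that such a bound for one pivot is enough, and that for sets as small as $E_p$ it follows from two union bounds. No empirical measure has to be approximated, no class of $k$-fold intersections has to be studied, and the sets that control the pivots control the query radius as well.

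\end{document}
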